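\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\hd}{\widehat d}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\Ch}{\mathcal C}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Learning Distribution Grids from End-Users:\\
A Short Proof of the Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radial distribution grid can be reconstructed from voltages and power
injections measured at its leaves. Park, Deka, Backhaus and Chertkov showed that
their algorithm, based on recursive grouping, recovers a grid with $N$ nodes and
constant depth from $O(N\log(N/\eta))$ samples with probability $1-\eta$. This
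paper gives a short and self-contained proof of that theorem in two steps. The
first step bounds all estimation errors at once, using convexity and one fourth
moment in place of the calculus of sub-Gaussian and sub-exponential variables.
The second step shows that errors do not accumulate in recursive grouping,
because the error made in locating a new node cancels from later updates. Like
the original proof, ours uses independence of the injections across nodes,
although four-wise independence is now enough. We also show that merely
uncorrelated injections cost one more factor of $\log N$, which in general no
algorithm can avoid.
\end{abstract}

\section{Introduction}\label{sec:intro}
Most distribution grids are operated as trees, and the tree in use changes
whenever lines are switched. Operators need to know the current tree, yet their
meters sit mainly at the end-users, while the junctions between them go
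unobserved. Park, Deka, Backhaus and Chertkov \cite{park} showed that end-user
data suffice. Their algorithm estimates the resistance between each pair of
meters from second moments and then builds the tree from these distances. Their
main theorem \cite[Theorem~3]{park} bounds the number of samples that this
requires. In this paper, we give a simpler proof of that theorem, for the same
algorithm and with the same bound.

\subsection{Prior Work}
The algorithm first appeared in \cite{pscc}, where the sample bound was
announced. Related methods are surveyed in \cite{tutorial}. The only proof of
the bound that we know is the one in \cite{park}. It controls the empirical
moments through five auxiliary lemmas, which in turn draw on three outside
sources. These lemmas convert between definitions of sub-Gaussianity, treat
sums, squares and products separately, and end in a Bernstein inequality. They
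can be replaced by references to the general theory \cite{vershynin}, but the
underlying argument is then the same. The passage from accurate distances to the
correct tree is stated in \cite{park} as an observation, without proof.

That passage concerns the recursive grouping (RG) algorithm of Choi, Tan,
Anandkumar and Willsky \cite{choi}, who proved it correct for exact distances
and analyzed it for latent tree models of bounded depth. Zhang and Tan
\cite{zhang} follow the errors through the rounds of RG, with a bound that loses
a factor $9/2$ per round. For a different algorithm, Devroye, Lugosi and
Zwiernik \cite[Section~6]{devroye} obtain a bound that grows linearly with the
number of rounds. For neighbor joining, Atteson \cite{atteson} gives a tolerance
that depends only on the shortest edge.

\subsection{Contribution}
Our proof consists of two lemmas, each resting on one observation.

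First, with $N\log(N/\eta)$ samples, the Chernoff bound is only needed at an
exponent of order $1/N$. A voltage divided by a constant multiple of $N$ is a
convex combination of injections, so the required exponential moment follows
from convexity alone. We never have to show that sums are sub-Gaussian or to
split a product into independent parts, and one calculation covers all five
types of moments.

Second, the error made by RG in locating a new node shifts all distances from
that node by the same amount, and such shifts cancel in the next update. Thus
the same error bound holds in every round. There is no recursion for the errors
and no need to count rounds.

Table~\ref{table:comp} compares the two proofs. We keep the plan of \cite{park},
which goes from moments to distances to the tree. The form of the Chernoff bound
that we use is classical, and is applied to sample covariances in \cite{cailiu},
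for example. The meaning of the exact RG tests is due to \cite{choi}, and the
gap argument for noisy tests is standard (see \cite{devroye}). Invariance under
shifting all distances from one node is familiar from neighbor joining
\cite{atteson,gascuel}. We prove each of these facts where it is needed.

One hypothesis needs care. The assumptions listed in \cite{park} ask for
uncorrelated injections, whereas the proof there (Appendix~A) uses their
independence across nodes. We state independence explicitly, and we show that
the theorem would be false without it.

\begin{table*}
\centering
\caption{Ingredients of the two proofs}\label{table:comp}
{\footnotesize
\begin{tabular}{|c|c|c|c|}
\hline
Proof & Concentration of moments & Use of independence & RG with noisy distances\\
\hline
\cite{park} & Five auxiliary lemmas, & Generating functions of & Stated without proof,\\
 & separate cases for $p_a^2$, $p_aq_a$, $v_ap_b$ & sums and products & for constant depth\\
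\hline
This paper & One calculation for all moments & One fourth moment & Proved, for any depth\\
\hline
\end{tabular}}
\end{table*}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} describes the
algorithm and contains the theorem and its complete proof.
Section~\ref{sec:uncorr} treats uncorrelated injections, and
Section~\ref{sec:concl} concludes.

\section{Grid Topology and Power Flow Model}\label{sec:model}
\noindent{\bf Radial Topology:}
The grid is a tree $\mathcal G=(\mathcal V,\mathcal E)$ with
$N=|\mathcal V|\ge2$ nodes, rooted at the substation $t$. The path between $a$
and $b$ is written $\mathcal P_{ab}$, and the depth is the largest number of
edges on a path $\mathcal P_{at}$. Each line $e$ has resistance $r_e$ and
reactance $x_e$. Nodes in $\mathcal O\subseteq\mathcal V$ are observed, and the
others are missing. To recover the topology is to find $\mathcal G$ up to the
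names of its missing nodes.

\noindent{\bf Power Flow Model:}
Let $v_a,p_a,q_a$ be the zero mean deviations of the voltage magnitude and of
the active and reactive injections at $a\ne t$. In the linear coupled power flow
(LC-PF) model of \cite{park},
\begin{equation}\label{eq:lcpf}
v=Rp+Xq,
\end{equation}
where $R$ and $X$ are the inverses of the Laplacians with edge weights $1/r_e$
and $1/x_e$, after the row and column of $t$ are deleted. Thus $R(a,b)$ is the
potential at $a$ when a unit current is sent from $b$ to the grounded root
through the resistors $r_e$. This current follows $\mathcal P_{bt}$, so
\begin{equation}\label{eq:R}
R(a,b)=\sum_{e\in\mathcal P_{at}\cap\mathcal P_{bt}}r_e,
\end{equation}
and likewise for $X$. With $R(t,\cdot)=R(\cdot,t)=0$, the resistance distance
$d(a,b)=\sum_{e\in\mathcal P_{ab}}r_e$ satisfies
\begin{equation}\label{eq:d}
d(a,b)=R(a,a)+R(b,b)-2R(a,b).
\end{equation}

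\subsection{Assumptions on the Grid and the Injections}
The following three assumptions are those of \cite{park}. We write $\Sigma_b$
for the $2\times2$ covariance matrix of $(p_b,q_b)$.
\begin{assumption}\label{asm:deg}
Every missing node has at least three neighbors.
\end{assumption}
\begin{assumption}\label{asm:unc}
For $a\ne b$, $\E[p_ap_b]=\E[q_aq_b]=\E[p_aq_b]=0$.
\end{assumption}
\begin{assumption}\label{asm:det}
For a constant $D>0$ and every $b\ne t$, $\det\Sigma_b\ge D$.
\end{assumption}
In particular, all leaves are observed. Any other node, including the root, may
be observed or missing, subject to Assumption~\ref{asm:deg}.

\section{Topology Learning from Voltage and Power Samples}\label{sec:main}
We recall the algorithm of \cite[Algorithm~3 and Section~IV-B]{park}. Its input
is $n$ i.i.d.\ samples of $(v_a,p_a,q_a)_{a\in\mathcal O\setminus\{t\}}$. By
Eq.~\eqref{eq:lcpf} and Assumption~\ref{asm:unc},
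\begin{equation}\label{eq:normal}
\Sigma_b\begin{bmatrix}R(a,b)\\X(a,b)\end{bmatrix}
=\begin{bmatrix}\E[v_ap_b]\\ \E[v_aq_b]\end{bmatrix}.
\end{equation}
For all $a,b\in\mathcal O\setminus\{t\}$, the algorithm solves this system with
sample means $\widehat\E$ in place of expectations. It substitutes the solutions
$\widehat R(a,b)$ into Eq.~\eqref{eq:d} to get $\hd(a,b)$, and then runs RG. The
table $\hd$ need not be symmetric.

\subsection{Recursive Grouping with Estimated Distances}
RG has tolerances $\varepsilon,\tau>0$ and keeps a set $\A$ of active nodes,
initially $\mathcal O$. While $|\A|\ge3$, it performs a round of three steps.

\noindent{\bf Test:}
For distinct $a,b\in\A$, let $\widehat\Phi_{abc}=\hd(a,c)-\hd(b,c)$ and
\[
\mathcal K_{ab}=\{c\in\A\setminus\{a,b\}:\hd(a,c),\hd(b,c)<\tau\}.
\]
\begin{itemize}
\item[a)] Declare $b$ the parent of $a$ if
$|\hd(a,b)-\widehat\Phi_{abc}|\le\varepsilon$ for all
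$c\in\mathcal K_{ab}$.\footnote{The roles of $a$ and $b$ are interchanged in the
printed rule a) of \cite[Section~IV-B]{park}. We follow Lemma~2 of that paper,
on which the rule is based.}
\item[b)] Declare $a,b$ siblings if
$|\widehat\Phi_{abc}-\widehat\Phi_{abc'}|\le\varepsilon$ for all
$c,c'\in\mathcal K_{ab}$.
\end{itemize}

\noindent{\bf Group:}
Take the coarsest partition of $\A$ into groups whose members are pairwise
related by a) or b). Leave singletons alone. If a group contains a parent, join
its other members to that parent. Otherwise, create a new active node $h$, join
all members to $h$, and call the group $\Ch(h)$. In both cases, the children
become inactive.

\noindent{\bf Update:}
Let $\avg$ denote the arithmetic mean. For a new node $h$ and $a\in\Ch(h)$, set
\begin{equation}\label{eq:up1}
\hd(a,h)=\avg_{b\in\Ch(h)\setminus\{a\}}\ \avg_{c\in\mathcal K_{ab}}
\frac{\hd(a,b)+\widehat\Phi_{abc}}2.
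\end{equation}
For an old node $k$ that stays active, put $\Ch(k)=\{k\}$ and $\hd(k,k)=0$. The
distance between a new node $h$ and any other active node $k$ is set
to\footnote{This is the formula of \cite{park} when $k$ is old. When $k$ is also
new, it is that formula applied twice, as in \cite{choi,zhang}.}
\begin{equation}\label{eq:up2}
\avg_{a\in\Ch(h),\,c\in\Ch(k)}\big[\hd(a,c)-\hd(a,h)-\hd(c,k)\big].
\end{equation}

If two active nodes remain after the last round, RG joins them.

\subsection{Sample Complexity}
The following is Theorem~3 of \cite{park}, with explicit tolerances.
\begin{theorem}\label{thm:main}
Consider the LC-PF model under Assumptions~\ref{asm:deg}--\ref{asm:det} on a
grid of depth at most $\ell$, with $0<z_{\min}\le r_e,x_e\le z_{\max}$ for all
lines. Let all injections be sub-Gaussian with parameter $K$. Suppose that the
$p_a$ are independent across nodes, and so are the $q_a$. Put
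\[
B=\max(1,\ell z_{\max}),\qquad\varepsilon=z_{\min},\qquad\tau=3B.
\]
There is a constant $C=C(B,z_{\min},K,D)$ such that, for every $\eta\in(0,1)$
and $n\ge CN\log(N/\eta)$, the algorithm recovers the topology with probability
at least $1-\eta$.
\end{theorem}
We use the same notion of sub-Gaussianity as \cite{park}.
\begin{definition}
A zero mean variable $y$ is sub-Gaussian with parameter $K$ if
$\Prb(|y|>s)\le e^{1-s^2/K^2}$ for all $s\ge0$.
\end{definition}

\subsection{Proof of Theorem~\ref{thm:main}}
The theorem follows from two lemmas, on applying the first with
$\delta=\min(1,z_{\min}/20)$.
\begin{lemma}\label{lem:dist}
For $0<\delta\le1$ there is $C=C(B,\delta,K,D)$ such that, if
$n\ge CN\log(N/\eta)$, then with probability at least $1-\eta$,
\begin{equation}\label{eq:close}
|\hd(a,b)-d(a,b)|\le\delta\quad\text{for all }a,b\in\mathcal O.
\end{equation}
\end{lemma}
\begin{lemma}\label{lem:rg}
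If Eq.~\eqref{eq:close} holds with $\delta\le z_{\min}/20$, then RG with
$\varepsilon=z_{\min}$ and $\tau=3B$ outputs $\mathcal G$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Divide all injections and voltages by $\sqrt2K$. This leaves $\hd$ unchanged and
replaces $D$ by $D/(4K^4)$, which we again call $D$. Every injection $y$ now
satisfies
\[
\E e^{y^2}=1+\int_0^\infty e^s\,\Prb(y^2>s)\,ds\le1+e<4,
\]
and hence $\E y^2\le\log4<3/2$ and $\E y^4\le8$.

\emph{Moments.} By Eqs.~\eqref{eq:lcpf} and \eqref{eq:R}, every moment in
Eq.~\eqref{eq:normal} is $\E[wy]$, where $y$ is one injection and
\[
w=\sum_c\alpha_cp_c+\sum_c\beta_cq_c,\qquad\alpha_c,\beta_c\in[0,B].
\]
In the fourth power of either sum, independence makes a term vanish in
expectation unless its indices pair up. At most $3N^2$ terms remain, each with
mean at most $8B^4$. Thus $\E w^4\le16\cdot24B^4N^2$.

Next, $u=w/(2BN)$ is a convex combination of injections and $0$, so
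$\E e^{u^2}\le4$. By convexity again, $S=u^2+y^2$ satisfies $\E e^{S/2}\le4$.
For $0<\lambda\le1/(8BN)$ we have
\[
y^4e^{2\lambda|wy|}\le S^2e^{S/4}\le32e^{S/2}.
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:key}
\E\big[(wy)^2e^{\lambda|wy|}\big]\le\sqrt{128\,\E w^4}\le250B^2N=:W.
\end{equation}
Take $\zeta=\delta D/(104B)$, which is below $1$ since $D<9/4$, and
$\lambda=\zeta/W$. From $e^s\le1+s+\frac12s^2e^{|s|}$ and Eq.~\eqref{eq:key},
\[
\E e^{\pm\lambda wy}\le\exp\big(\pm\lambda\E[wy]+\lambda\zeta/2\big).
\]
Multiplying over the $n$ samples and using Markov's inequality,
\[
\Prb\big(|\widehat\E[wy]-\E[wy]|\ge\zeta\big)\le2e^{-n\zeta^2/(2W)}.
\]
There are at most $5N^2$ moments. With $C=3000B^2/\zeta^2$, all of them are
estimated to within $\zeta$, except with probability $10N^2(\eta/N)^6\le\eta$.

\emph{Distances.} Write Eq.~\eqref{eq:normal} as $\Sigma\theta=\mu$ and its
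empirical version as $\widehat\Sigma\widehat\theta=\widehat\mu$. Since $\Sigma$
has trace at most $3$ and determinant at least $D$, its eigenvalues are at least
$D/3$. On the event above, those of $\widehat\Sigma$ are at least
$D/3-2\zeta\ge D/6$. Both entries of
\[
\widehat\Sigma(\widehat\theta-\theta)
=(\widehat\mu-\mu)-(\widehat\Sigma-\Sigma)\theta
\]
are at most $3B\zeta$ in absolute value. Hence
$\|\widehat\theta-\theta\|_2\le18\sqrt2B\zeta/D\le\delta/4$, and
Eq.~\eqref{eq:d} gives Eq.~\eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rg}]
We show that every round preserves two properties.
\begin{itemize}
\item[(i)] The output so far is a subgraph of $\mathcal G$. The remaining edges
form a tree $\T$, whose nodes are the active nodes and the missing nodes not yet
created.
\item[(ii)] There are offsets $f(a)$, $a\in\A$, with $|f(a)|\le3\delta/2$, such
that for distinct $a,b\in\A$,
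\[
|\hd(a,b)-d(a,b)-f(a)-f(b)|\le\delta.
\]
\end{itemize}
Both hold at the start, with $\T=\mathcal G$ and $f=0$. A node not yet created
still has all its edges in $\T$. So, by Assumption~\ref{asm:deg}, every node of
degree at most two in $\T$ is active. Leaves and degrees below refer to $\T$.

\emph{The tests are exact.} By (ii), each current distance has error at most
$4\delta$. As $2B+4\delta<\tau$, we get $\mathcal K_{ab}=\A\setminus\{a,b\}$.
For $c$ in this set, let $c^*$ be the node of $\mathcal P_{ab}$ nearest to $c$.
With true distances, the quantities tested in a) and b) equal $2d(b,c^*)$ and
$2d(c^*,c'^*)$. Each is either $0$ or at least $2\varepsilon$, and is estimated
to within $16\delta<\varepsilon$. Hence a) holds exactly when all $c^*$ equal
$b$, and b) holds exactly when all $c^*$ coincide.

\emph{Property (i).} The nodes $c^*$ are precisely the non-leaf nodes of
$\mathcal P_{ab}$. Indeed, a leaf on the path is $a$ or $b$, and is nearest only
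to itself. A node with an edge leaving the path is $c^*$ for a leaf $c$ beyond
that edge. Any remaining node is interior to the path and has degree two, so it
is active and is its own $c^*$.

Let $\pi(a)$ be the neighbor of $a$ if $a$ is a leaf, and $a$ itself otherwise.
As $|\A|\ge3$, no two leaves are adjacent, and the non-leaf nodes of
$\mathcal P_{ab}$ form the path from $\pi(a)$ to $\pi(b)$. Thus b) says
$\pi(a)=\pi(b)$, and a) says $\pi(a)=\pi(b)=b$. The groups are therefore the
nonempty sets $\pi^{-1}(h)$. Such a group contains the parent $h$ exactly when
$h$ is active. Otherwise, the node created for the group, if any, is identified
with $h$. So the round outputs pendant edges of $\T$ and deactivates their
leaves, which preserves (i).

\emph{Property (ii).} With true distances, each term of Eq.~\eqref{eq:up1}
equals $\frac12[d(a,b)+d(a,c)-d(b,c)]=d(a,h)$. With estimated distances, the
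offsets $f(b)$ and $f(c)$ cancel, leaving
\[
\hd(a,h)=d(a,h)+f(a)-g_a,\qquad|g_a|\le3\delta/2.
\]
The same formula holds for an old node $a=h$, with $g_a=f(a)$. In a term of
Eq.~\eqref{eq:up2}, the offsets $f(a)$ and $f(c)$ now cancel too. Since
$d(a,c)=d(a,h)+d(h,k)+d(k,c)$, the term is within $\delta$ of
$d(h,k)+g_a+g_c$. Averaging gives (ii), with $f(h)=\avg_{a\in\Ch(h)}g_a$ for new
nodes and $f$ unchanged for old ones.

\emph{Termination.} Let $h$ be the second node of a longest path in $\T$. All
its neighbors but at most one are leaves, and $h$ is active or has degree at
least three. Either way $|\pi^{-1}(h)|\ge2$, so $\T$ shrinks in every round.
Once $|\A|\le2$, the tree $\T$ has at most two leaves. It is then a path, so all
its nodes are active. Hence $\T$ is a single node, or a single edge that RG adds
last.
\end{proof}

\section{Learning with Uncorrelated Injections}\label{sec:uncorr}
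Independence across nodes entered only in the bound on $\E w^4$, so four-wise
independence suffices in Theorem~\ref{thm:main}. The next result describes what
happens under Assumption~\ref{asm:unc} alone. It plays no part in the proof
above, and is proved in the Appendix.
\begin{theorem}\label{thm:unc}
Remove independence across nodes from the hypotheses of Theorem~\ref{thm:main}.
\begin{itemize}
\item[a)] The conclusion holds for $n\ge4CN\log N\log(N/\eta)$.
\item[b)] For each integer $M\ge3$, there are two grids with $N=2M+3$ nodes that
satisfy the remaining hypotheses with $\ell=3$, $z_{\min}=z_{\max}=D=1$ and
$K^2=8$, such that any estimator that succeeds on each with probability at least
$1-\eta$ needs
\[
n\ge\tfrac18M\log M\,\log\tfrac1{2\eta}.
\]
\end{itemize}
\end{theorem}
At $\eta=1/N$, both bounds have order $N\log^2N$. The rate $N\log(N/\eta)$ is
therefore unattainable for general uncorrelated injections, and the theorem of
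\cite{park} has to be read with the independence that its proof uses.

\section{Conclusion and Future Work}\label{sec:concl}
We proved the sample complexity theorem of \cite{park} from one moment
inequality and one invariant of recursive grouping. The error tolerated in
Lemma~\ref{lem:rg} does not depend on the depth. As a result, the constant in
Theorem~\ref{thm:main} is $O(\ell^4)$ when the other parameters are fixed, and
the guarantee stays polynomial for deep grids.

We have not tried to optimize this dependence. It would also be useful to extend
the invariant to small $\tau$, since long distances are hard to estimate in
other latent tree models.

\appendix
\subsection{Proof of Theorem~\ref{thm:unc} a)}
We use the notation of the proof of Lemma~\ref{lem:dist} and put $L=4\log N$.
Assumption~\ref{asm:unc} gives $\E w^2\le6B^2N$. Let $0<\lambda\le1/(8BNL)$, so
that $\lambda|wy|\le S/(8L)$. Where $S\le L$, the variable
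$(wy)^2e^{\lambda|wy|}$ is at most $2Lw^2$. Where $S>L$, it is at most
\[
B^2N^2S^2e^{S/8}\le128B^2N^2e^{S/4}\le128B^2Ne^{S/2}.
\]
Its mean is therefore at most $12B^2NL+512B^2N\le WL$. This is
Eq.~\eqref{eq:key} with $WL$ in place of $W$, and the rest of the proof applies
with that substitution.\qed

\subsection{Proof of Theorem~\ref{thm:unc} b)}
Take two stars with $M$ nodes each and centers $h,h'$, joined by the line
$(hh')$. Attach two further leaves to $t$. The first grid has the line $(th)$,
and the second has $(th')$ instead. Only the leaves are observed, and all
resistances and reactances equal $1$. The two topologies are different, have
depth $3$, and satisfy Assumption~\ref{asm:deg}.

Let $\xi_1,\dots,\xi_M$ be independent standard normal variables with average
$\bar\xi$. Independently, let $\sigma$ equal $\pm\sqrt{\log M}$ with probability
$1/(2M\log M)$ each, and $0$ otherwise. Put
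\[
y_i=\xi_i-\bar\xi+\sigma,\qquad i=1,\dots,M.
\]
Since $\E\sigma^2=1/M$, the vector $(y_i)$ has identity covariance. Since
$\E e^{\sigma^2}\le1+1/\log M\le2$,
\[
\E e^{y_i^2/8}\le\E e^{(\xi_i-\bar\xi)^2/4}\;\E e^{\sigma^2/4}\le2^{3/4}<e,
\]
so $y_i$ is sub-Gaussian with $K^2=8$. Use four independent copies of this
vector for the active and reactive injections on the two stars. Give the two
further leaves independent standard normal injections. Then
Assumptions~\ref{asm:unc} and \ref{asm:det} hold with $D=1$.

Drive both grids with the same injections. All $4n$ copies of $\sigma$ vanish
with probability
\[
\Big(1-\frac1{M\log M}\Big)^{4n}\ge\exp\Big(-\frac{8n}{M\log M}\Big).
\]
On this event, the injections on each star sum to zero in every sample. By
Eqs.~\eqref{eq:lcpf} and \eqref{eq:R}, we then have $v_a=p_a+q_a$ at every leaf
of either grid. The two data sets coincide, so the estimator fails on at least
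one of them. Hence $2\eta\ge\exp(-8n/(M\log M))$, which is the claim.\qed

The two models differ only by exchanging the labels of the stars. Tolerances
that work for one therefore work for the other, and the lower bound applies to
the algorithm of Section~\ref{sec:main} even if $\varepsilon$ and $\tau$ are
tuned to the grid.
\end{document}
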